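# A Short Proof of Convergence and Complexity for Two Inexact Alternating-Direction-Based Contraction Methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Gu, He and Yang proposed two methods for minimizing a separable sum of finite convex functions over closed convex sets, subject to linear equations. Both make one alternating sweep under a relative error criterion and then correct the iterate, along different directions but with the same step length. We give a short, self-contained proof of their convergence and complexity theorems. The two corrections are proximal steps on two ordered models of the Lagrangian gap, and the larger model has the larger proximal minimum. This comparison yields a single inequality for both methods. It gives the ergodic $O(1/t)$ bound at every fixed comparison point. If the Lagrangian has a saddle point, it also gives Fejér monotonicity, vanishing residuals and optimality of all accumulation points of the trial sequence. If, in addition, every constraint block has full column rank, the iterates converge.

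**Keywords** Alternating direction method of multipliers · Inexact subproblems · Contraction method · Lagrangian gap · Complexity

## 1 Introduction

The alternating direction method of multipliers (ADMM) is a standard tool in statistics, imaging and signal processing [1]. With three or more blocks of variables it may diverge [2], and one remedy is to follow each sweep with a correction. Gu, He and Yang [3] gave two such methods that allow inexact subproblems and use no proximal terms. Their main results are a convergence theorem, which needs a saddle point and, for convergence of the whole sequence, full column rank of the blocks, and an ergodic $O(1/t)$ bound.

In [3], the progress of one iteration is estimated four times: once per method for convergence, and again once per method for complexity. Here it is estimated once, by observing that a larger function minimized over a smaller set has a larger minimum. The block-matrix computations disappear as well, because the multiplier can be treated as one more block. We recover Theorems 5.2, 5.3 and 6.1 of [3], under the same numbers, with the same error criteria and the same range of parameters. No result of [3] is used in the proofs.

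Section 2 reviews earlier work and fixes the notation, and Sect. 3 describes the methods. Section 4 establishes two facts about the sweep. Convergence and complexity follow in Sects. 5 and 6, and Sect. 7 concludes.

## 2 Preliminaries

We consider the problem

$$
\min\Big\{\theta(x):=\sum_{i=1}^N\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^N A_ix_i=b,\ \ x\in\mathcal X:=\mathcal X_1\times\dots\times\mathcal X_N\Big\}. \tag{1}
$$

Each $\theta_i:\mathbb R^{n_i}\to\mathbb R$ is convex, hence continuous, and each $\mathcal X_i\subseteq\mathbb R^{n_i}$ is nonempty, closed and convex. Further, $A_i\in\mathbb R^{m\times n_i}$, $b\in\mathbb R^m$ and $n=\sum_i n_i$. The Lagrangian is $L(x,\lambda)=\theta(x)-\langle\lambda,Ax-b\rangle$.

The augmented Lagrangian method minimizes $L(x,\lambda^k)+\frac12\|Ax-b\|_H^2$ over $\mathcal X$ and then updates the multiplier. Here $H$ is symmetric positive definite and $\|v\|_H^2=\langle v,Hv\rangle$. For $N=2$, ADMM [4] minimizes over one block at a time. He, Tao, Xu and Yuan [5] treated arbitrary $N$ by using an exact sweep to construct a descent direction, and [3] extends their method to inexact sweeps.

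The closest analyses are those of contraction methods with two directions and one step length, by He and Xu [6], Cai, Gu and He [7], and He [8]. The prediction-correction arguments of [9, 10] are short, but concern exact predictions and a fixed correction matrix. The frameworks of Giselsson [11] and of Marcavillaca and Roldán [12] correct by a relaxed projection onto a half-space. This is the form of the first method below, but not of the second.

Our tools are known. Lemma 2.1 is the three-point inequality of proximal methods [13]. The use of function values follows He and Yuan [14], and the averaging argument follows Nemirovski [15]. Proximal steps on lower models are familiar from model-based optimization [16]. The auxiliary point $\hat w^k$, the inequality between the two directions and the bounds on $\varphi_k$ and $\alpha_k^*$ come from [3], and are derived afresh here. For a projected correction, the algebra underlying our Theorem 5.1 appears in [3, Lemma 6.2] and [17, Lemma 3.3], as an expansion of cross terms. Our contribution is to replace these expansions by one comparison of minima, which serves both methods and both theorems.

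Write $w=(x,\lambda)$ and $\mathcal W=\mathcal X\times\mathbb R^m$. For a choice $f(x)=(f_1(x_1),\dots,f_N(x_N))$ of subgradients $f_i(x_i)\in\partial\theta_i(x_i)$, put

$$
F(w)=\big(f(x)-A^T\lambda,\ Ax-b\big).
$$

The solution set $\mathcal W^*$ consists of those $w^*\in\mathcal W$ for which some choice of subgradients gives $\langle w-w^*,F(w^*)\rangle\ge0$ for all $w\in\mathcal W$. We work with the *gap*

$$
\Delta(w,w'):=L(x,\lambda')-L(x',\lambda)=-\Delta(w',w).
$$

It is continuous, and convex in $w$. The subgradients of $\Delta(\cdot,w')$ at $w'$ are exactly the possible values of $F(w')$. Since $\Delta(w',w')=0$, each of them satisfies

$$
\langle w-w',F(w')\rangle\le\Delta(w,w')\qquad\forall w\in\mathbb R^{n+m}. \tag{2}
$$

A finite convex function attains its minimum over a convex set $C$ at $z\in C$ if and only if it has a subgradient $g$ at $z$ with $\langle w-z,g\rangle\ge0$ for all $w\in C$ [18, Theorem 27.4]. Hence

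$$
w^*\in\mathcal W^*\iff w^*\in\mathcal W\ \text{ and }\ \Delta(w,w^*)\ge0\quad\forall w\in\mathcal W. \tag{3}
$$

Thus $\mathcal W^*$ is the set of saddle points of $L$, and the $x$-part of each of them solves (1).

Let $G$ be symmetric positive definite, and let $P_{C,G}$ be the projection in the norm $\|\cdot\|_G$ onto a nonempty closed convex set $C$. We write $P_C$ when $G=I$. Recall that

$$
z=P_{C,G}(y)\iff z\in C\ \text{ and }\ \langle w-z,G(z-y)\rangle\ge0\quad\forall w\in C. \tag{4}
$$

**Lemma 2.1** *Let $\ell$ be an affine function with gradient $d$, and let $\alpha>0$. For a given $v$, put $Q(w)=2\alpha\ell(w)+\|w-v\|_G^2$ and $z=P_{C,G}(v-\alpha G^{-1}d)$. Then $z$ minimizes $Q$ over $C$, and*

$$
Q(w)-\|w-z\|_G^2\ \ge\ \min_C Q\qquad\forall w\in C.
$$

*Proof* We have $Q(w)-\|w-z\|_G^2=Q(z)+2\langle w-z,\,G(z-v)+\alpha d\rangle$, and the last term is nonnegative by (4). □

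## 3 Two Contraction Methods

This section restates the methods of [3]. Fix symmetric positive definite matrices $H\in\mathbb R^{m\times m}$ and $G\in\mathbb R^{(n+m)\times(n+m)}$, a number $\gamma\in(0,2)$, and any starting point $w^0\in\mathbb R^{n+m}$.

### 3.1 Search Directions

Given $w^k=(x^k,\lambda^k)$, the sweep finds, for $i=1,\dots,N$ in turn, a point $\tilde x_i^k$, a subgradient $f_i(\tilde x_i^k)$ and an error $\xi_i^k$ such that

$$
\begin{gathered}
\tilde x_i^k=P_{\mathcal X_i}(\tilde x_i^k-g_i^k),\quad\text{where}\\
g_i^k:=f_i(\tilde x_i^k)-A_i^T\Big[\lambda^k-H\Big(\sum_{j\le i}A_j\tilde x_j^k+\sum_{j>i}A_jx_j^k-b\Big)\Big]+\xi_i^k.
\end{gathered} \tag{5}
$$

The errors must satisfy

$$
\|\xi_i^k\|\le\|A_i(x_i^k-\tilde x_i^k)\|_H,\qquad
|\langle x_i^k-\tilde x_i^k,\xi_i^k\rangle|\le\tfrac14\|A_i(x_i^k-\tilde x_i^k)\|_H^2. \tag{6}
$$

The trial point is $\tilde w^k=(\tilde x^k,\tilde\lambda^k)$, with $\tilde\lambda^k=\lambda^k-H(A\tilde x^k-b)$.

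We regard the multiplier as block $N+1$. Suppressing the index $k$, define

$$
u_i:=A_i(x_i^k-\tilde x_i^k)\quad(i\le N),\qquad u_{N+1}:=H^{-1}(\lambda^k-\tilde\lambda^k)=A\tilde x^k-b,
$$

and $s_i:=u_1+\dots+u_i$ for $i\le N+1$. In particular, $s_{N+1}=Ax^k-b$. Written out by blocks, the two directions of [3, (15), (16)] are

$$
\begin{aligned}
d_1^k&=\big(A_1^THs_1-\xi_1^k,\ \dots,\ A_N^THs_N-\xi_N^k,\ u_{N+1}\big),\\
d_2^k&=F(\tilde w^k)+\big(A^THs_N,\ 0\big),
\end{aligned} \tag{7}
$$

where $F(\tilde w^k)$ is formed with the subgradients used in (5).

### 3.2 The Step Length

Put

$$
\varphi_k=\langle w^k-\tilde w^k,d_1^k\rangle+\langle\lambda^k-\tilde\lambda^k,s_N\rangle,\qquad
\alpha_k^*=\frac{\varphi_k}{\|d_1^k\|_{G^{-1}}^2},\qquad \alpha_k=\gamma\alpha_k^*. \tag{8}
$$

With $C_1=\mathbb R^{n+m}$ and $C_2=\mathcal W$, method $j\in\{1,2\}$ sets

$$
w^{k+1}=P_{C_j,G}\big(w^k-\alpha_kG^{-1}d_j^k\big). \tag{9}
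$$

These are the updates (19) and (20) of [3].

If $d_1^k=0$, the step length is undefined and the method stops. We show at the end of Sect. 4 that $\tilde w^k$ is then a solution. By a *run* we mean an infinite sequence generated by (5)–(9), with either value of $j$.

## 4 Rationale of the Two Directions

Both directions are best viewed from the point

$$
\hat w^k:=(\tilde x^k,\hat\lambda^k)\in\mathcal W,\qquad \hat\lambda^k:=\tilde\lambda^k-Hs_N=\lambda^k-Hs_{N+1}.
$$

Indeed, (7) says that $d_2^k=F(\hat w^k)$. Define the two affine models

$$
\ell_j^k(w):=\langle w-\hat w^k,d_j^k\rangle,\qquad j=1,2.
$$

**Lemma 4.1** *For every $w\in\mathcal W$,*

$$
\ell_1^k(w)\le\ell_2^k(w)\le\Delta(w,\hat w^k).
$$

*Proof* The square bracket in (5) equals $\lambda^k-H(s_{N+1}-s_i)=\hat\lambda^k+Hs_i$. Therefore $d_2^k-d_1^k=(g_1^k,\dots,g_N^k,0)$, and (4) and (5) give

$$
\ell_2^k(w)-\ell_1^k(w)=\sum_{i=1}^N\langle x_i-\tilde x_i^k,g_i^k\rangle\ge0.
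$$

The second inequality is (2) with $w'=\hat w^k$. □

**Lemma 4.2** *Let $E_k:=\sum_{i=1}^{N+1}\|u_i\|_H^2$. Then $\ell_1^k(w^k)=\varphi_k\ge\frac14E_k$.*

*Proof* The equality follows from (8), because $\langle\tilde w^k-\hat w^k,d_1^k\rangle=\langle Hs_N,u_{N+1}\rangle=\langle\lambda^k-\tilde\lambda^k,s_N\rangle$. Since $w^k-\hat w^k=(x^k-\tilde x^k,\,Hs_{N+1})$, we obtain

$$
\ell_1^k(w^k)+\sum_{i=1}^N\langle x_i^k-\tilde x_i^k,\xi_i^k\rangle
=\sum_{i=1}^{N+1}\langle u_i,Hs_i\rangle
=\tfrac12E_k+\tfrac12\|s_{N+1}\|_H^2.
$$

The last step is the expansion of $\|u_1+\dots+u_{N+1}\|_H^2$. By (6), the sum on the left is at most $\frac14E_k$. □

If $d_1^k=0$, then $\ell_1^k\equiv0$. Lemma 4.2 gives $E_k=0$, so $\tilde w^k=\hat w^k$, and this point lies in $\mathcal W^*$ by Lemma 4.1 and (3). If $d_1^k\ne0$, then $E_k>0$ by (6) and (7), and so $\alpha_k>0$.

## 5 Convergence

The following estimate is the only place where the correction (9) is examined.

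**Theorem 5.1** *Every run satisfies, for all $k\ge0$ and $w\in\mathcal W$,*

$$
\|w^{k+1}-w\|_G^2+2\alpha_k\Delta(\hat w^k,w)\le\|w^k-w\|_G^2-\gamma(2-\gamma)\alpha_k^*\varphi_k. \tag{10}
$$

*Proof* Let $Q_j(w)=2\alpha_k\ell_j^k(w)+\|w-w^k\|_G^2$. For both values of $j$, Lemma 4.1 shows that $Q_j\ge Q_1$ on $C_j$. Hence, by Lemma 2.1, every $w\in\mathcal W\subseteq C_j$ satisfies

$$
Q_j(w)-\|w-w^{k+1}\|_G^2\ \ge\ \min_{C_j}Q_j\ \ge\ \min_{\mathbb R^{n+m}}Q_1\ =\ 2\alpha_k\varphi_k-\alpha_k^2\|d_1^k\|_{G^{-1}}^2.
$$

The last value is attained at $w^k-\alpha_kG^{-1}d_1^k$, and is computed from $\ell_1^k(w^k)=\varphi_k$. By (8), it equals $\gamma(2-\gamma)\alpha_k^*\varphi_k$. On the left, use $\ell_j^k(w)\le-\Delta(\hat w^k,w)$ from Lemma 4.1. □

The proof also explains the common step length: $\alpha_k^*$ maximizes the minimum of $Q_1$, and that minimum is a lower bound for both methods.

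**Theorem 5.2** *Every run satisfies, for all $k\ge0$ and $w^*\in\mathcal W^*$,*

$$
\|w^{k+1}-w^*\|_G^2\le\|w^k-w^*\|_G^2-\gamma(2-\gamma)\alpha_k^*\varphi_k. \tag{11}
$$

*Proof* Take $w=w^*$ in (10), and note that $\Delta(\hat w^k,w^*)\ge0$ by (3). □

**Lemma 5.1** *There is a constant $K>0$, depending only on $A_1,\dots,A_N$, $H$ and $G$, such that every run satisfies $\|d_1^k\|_{G^{-1}}^2\le KE_k$ and $\alpha_k^*\ge c_0:=1/(4K)$.*

*Proof* By (7), $d_1^k$ is a fixed linear function of $(u_1,\dots,u_{N+1},\xi_1^k,\dots,\xi_N^k)$. By (6), $\sum_i\|\xi_i^k\|^2\le E_k$. This gives $K$, and the bound on $\alpha_k^*$ follows from Lemma 4.2. □

**Theorem 5.3** *Suppose that $\mathcal W^*\ne\emptyset$. Then every run has the following properties.*

(i) *The sequence $\{w^k\}$ is bounded.*

(ii) *$\sum_{i=1}^N\|A_i(x_i^k-\tilde x_i^k)\|^2+\|\lambda^k-\tilde\lambda^k\|^2\to0$ as $k\to\infty$.*

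(iii) *Every accumulation point of $\{\tilde w^k\}$ lies in $\mathcal W^*$, so its $x$-part solves (1).*

(iv) *If every $A_i$ has full column rank, then $\{\tilde w^k\}$ and $\{w^k\}$ converge to the same point of $\mathcal W^*$.*

*Proof* Inequality (11) gives (i). Since $\alpha_k^*\varphi_k\ge c_0E_k/4$, summing (11) gives $\sum_kE_k<\infty$. This proves (ii), and also shows that $d_1^k\to0$ and $\tilde w^k-\hat w^k=(0,Hs_N)\to0$.

For each fixed $w\in\mathcal W$, Lemmas 4.1 and 4.2 and assertion (i) yield

$$
\Delta(w,\hat w^k)\ \ge\ \ell_1^k(w)=\varphi_k+\langle w-w^k,d_1^k\rangle\ \ge\ \langle w-w^k,d_1^k\rangle\ \longrightarrow\ 0.
$$

An accumulation point $w^\infty$ of $\{\tilde w^k\}$ is also one of $\{\hat w^k\}$, and belongs to the closed set $\mathcal W$. By continuity, $\Delta(w,w^\infty)\ge0$ for all $w\in\mathcal W$. Now (3) gives (iii).

Under the rank condition, (ii) implies $w^k-\tilde w^k\to0$. By (i) and (iii), a subsequence of $\{w^k\}$ then converges to some $w^\infty\in\mathcal W^*$. Since $\|w^k-w^\infty\|_G$ is nonincreasing by (11), it tends to zero. This proves (iv). □

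## 6 Complexity

The rate is obtained by summing the same inequality (10). For $t\ge0$, let

$$
\Upsilon_t=\sum_{k=0}^t\alpha_k^*,\qquad \hat w_t=\frac1{\Upsilon_t}\sum_{k=0}^t\alpha_k^*\hat w^k\in\mathcal W.
$$

**Theorem 6.1** *For every run, every $t\ge0$, every $w\in\mathcal W$ and every choice of subgradients in $F(w)$,*

$$
\langle\hat w_t-w,F(w)\rangle\ \le\ \Delta(\hat w_t,w)\ \le\ \frac{\|w-w^0\|_G^2}{2\gamma\Upsilon_t}\ \le\ \frac{\|w-w^0\|_G^2}{2\gamma c_0(t+1)}. \tag{12}
$$

*Proof* The first inequality is (2), and the last follows from Lemma 5.1. For the middle one, use the convexity of $\Delta(\cdot,w)$, and sum (10) over $k=0,\dots,t$ with its last term dropped:

$$
2\gamma\Upsilon_t\,\Delta(\hat w_t,w)\le\sum_{k=0}^t2\alpha_k\Delta(\hat w^k,w)\le\|w^0-w\|_G^2.\qquad\square
$$

The bound on $\langle\hat w_t-w,F(w)\rangle$ is the one in [3], and (12) shows that it holds for the larger quantity $\Delta(\hat w_t,w)$ too. As in [3], the rate is uniform for $w$ in bounded subsets of $\mathcal W$.

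*Remark 6.1* The hypothesis $\mathcal W^*\ne\emptyset$ in Theorem 5.3 is the one on which the proof in [3] rests. It is inferred there from the solvability of (1), but that inference needs a constraint qualification, and the hypothesis cannot be omitted.

To see this, take $N=1$ and minimize $p$ over the disc $\mathcal X=\{(p,q):p^2+q^2\le1\}$ subject to $q=1$. The optimal value is $0$, whereas $\min_{\mathcal X}L(\cdot,\lambda)=\lambda-\sqrt{1+\lambda^2}<0$ for every $\lambda$. Thus $\mathcal W^*=\emptyset$, and the methods never stop. Exact sweeps exist because $\mathcal X$ is compact. If $\{w^k\}$ were bounded, then $\{\hat w^k\}$ and $\{\hat w_t\}$ would be bounded too. By (12) and (3), an accumulation point of $\{\hat w_t\}$ would lie in $\mathcal W^*$, which is impossible. So assertion (i) fails for this solvable problem.

## 7 Conclusions

The analysis of the two methods of Gu, He and Yang reduces to three facts. The two directions define ordered lower models of the Lagrangian gap on $\mathcal W$. The value of the smaller model at the current iterate dominates a sum of squared residuals. Passing to a larger model on a smaller set cannot lower the proximal minimum.

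Together these facts give inequality (10). Summing it at an arbitrary point of $\mathcal W$ gives the ergodic rate. Evaluating it at a saddle point, when one exists, gives the convergence theorem, with full column rank needed only for convergence of the whole sequence.
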